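# The Color-Flavor Transformation by Partial Integration: Unitary Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of Zirnbauer's generalized Hubbard-Stratonovich (or color-flavor) transformation, which converts an integral over U(N) into one over Efetov's unitary σ-model space. One partial integration on each side leads to an equation for the Laplacian of U(N), and the positivity of that operator forces the two sides to agree. No Fock space, invariant theory or character expansion is used. The proof covers all N ≥ 1 and any numbers $n_+,n_-$ of boson-fermion flavor pairs, provided that the noncompact Berezin integral is read as an improper integral, with a smooth cutoff on the superdeterminant. For $N\ge n_++n_-$ the cutoff is shown to be unnecessary. Some prescription is needed in general, since the plain integral is known to fail for $N=n_+=n_-=1$.

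## I. Introduction

Network models, quantum maps and quantum graphs are specified by a unitary operator, and disorder enters them through the Haar measure of a unitary group. Efetov's supersymmetry method [1] reaches such systems by way of an identity found by Zirnbauer [2]. It replaces the average over an $N\times N$ unitary matrix, which acts on "color", by an average over two supermatrices $Z,\tilde Z$, which act on "flavor".

The original proof [2,3] recognizes both averages as the projector on the color singlets of a Fock space. This requires a representation of a Lie supergroup on that space, the invariant theory of Gl(N) to obtain irreducibility, and Schur's lemma applied to coherent states. The later treatment [4] rests on Howe duality. Fyodorov and Khoruzhenko [5] obtained the purely bosonic identity from truncated unitary matrices and Schur function expansions. Closest in spirit to the present work is the argument of Altland, Gnutzmann, Haake and Micklitz [6], who use the invariance of the flat measure in place of coherent states. It treats N = 1, where the color integral is a Bessel function.

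There is also an analytic issue. In [2] the identity is asserted for every N, with a measure that is flat up to an anomaly. The anomaly is not constructed, but is specified by demanding invariance. Zirnbauer later showed [4] that the standard form of the identity holds in a stable range of N and fails for $N=n_+=n_-=1$. He corrected that case and left the general extension below the stable range open.

The proof given here uses partial integration, the Cauchy-Schwarz inequality and a linear ordinary differential equation. If an invariant integral is taken for granted, as in [2], it reduces to two one-line variations and the fact that a positive operator is invertible. A few more lines construct the integral for all N.

Section II A states the result, and the Appendix proves it. These two parts are self-contained. The remainder of Sec. II matches the statement with those in the literature: Sec. II B shows that the cutoff respects the invariance demanded in [2], and Sec. II C removes it for $N\ge n_++n_-$. Section III is a summary.

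Several ingredients are borrowed. The use of Ward identities for the color integral goes back to Brézin and Gross [7], and the observation that a single constraint can determine a matrix integral is the theme of [8]. The normalization formula (A2) is an instance of the Parisi-Sourlas-Efetov-Wegner theorem [1,9]; a proof is included. That a noncompact Berezin integral depends on the nilpotent part of its boundary is known from Berezin [10] and Rothstein [11].

## II. Unitary Group (type A)

### A. Generalized Hubbard-Stratonovich Transformation

Fix positive integers $N,n_+,n_-$ and put $n=n_++n_-$. The sources $\psi^i_{\pm a}$, $\bar\psi^i_{\pm a}$ carry a color index $i=1,\dots,N$ and a flavor index $a$ with $n_\pm$ bosonic and $n_\pm$ fermionic values. They lie in a finite complex Grassmann algebra, and are even for bosonic $a$ and odd for fermionic $a$. No relation between $\psi$ and $\bar\psi$ is assumed.

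The integration variables are supermatrices

$$Z=\begin{pmatrix} b&Z_{\rm BF}\\ Z_{\rm FB}&z\end{pmatrix},\qquad \tilde Z=\begin{pmatrix} b^\dagger&\tilde Z_{\rm BF}\\ \tilde Z_{\rm FB}&-z^\dagger\end{pmatrix}.$$

Here $b,z$ are complex $n_+\times n_-$ matrices, restricted only by $b^\dagger b<1$, and the other blocks consist of independent Grassmann variables. The symbol $D(Z,\tilde Z)$ denotes a constant multiple of the flat Berezin measure. Let

$$t=-\ln{\rm SDet}(1-\tilde ZZ)=-{\rm STr}\ln(1-\tilde ZZ).$$

The numerical part of $t$ is

$$t_0=-\ln{\rm Det}(1-b^\dagger b)+\ln{\rm Det}(1+z^\dagger z)\ \ge 0,$$

and the sets $t_0\le{\rm const}$ are compact subsets of the integration domain. A smooth function of $t$ is defined by its finite Taylor expansion around $t_0$.

Choose any smooth function $\eta:\mathbb R\to[0,1]$ with $\eta(x)=0$ for $x\le-1$ and $\eta(x)=1$ for $x\ge0$, and set

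$$D\mu_{N,T}=D(Z,\tilde Z)\ \eta(T-t)\ {\rm SDet}(1-\tilde ZZ)^N .\tag{1}$$

This measure has compact support, so neither convergence nor anomalies are in question at finite $T$.

**Theorem.** *The total mass of (1) is nonzero and is the same for all $N\ge1$ and $T\ge0$. Normalize it to unity. Then, for all $N,n_+,n_-\ge1$ and all sources,*

$$\begin{aligned}&\int_{{\rm U}(N)}dU\,\exp\left(\bar\psi^i_{+a}U^{ij}\psi^j_{+a}+\bar\psi^j_{-c}\bar U^{ij}\psi^i_{-c}\right)\\ &\qquad=\lim_{T\to\infty}\int D\mu_{N,T}\,\exp\left(\bar\psi^i_{+a}Z_{ac}\psi^i_{-c}+\bar\psi^j_{-c}\tilde Z_{ca}\psi^j_{+a}\right),\end{aligned}\tag{2}$$

*where $dU$ is the Haar measure of mass one and repeated indices are summed.*

Matrix notation will take care of all signs. Regard $\psi_\pm$ as supermatrices with $N$ columns and $\bar\psi_\pm$ as supermatrices with $N$ rows, color being even. Then

$$A=\bar\psi_+\psi_+,\qquad B=\bar\psi_-\psi_-,\qquad M=\bar\psi_+Z\psi_-,\qquad \tilde M=\bar\psi_-\tilde Z\psi_+$$

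are $N\times N$ matrices with commuting entries. After the substitution $U\to U^{\rm T}$, Eq. (2) reads

$$\int dU\,e^{{\rm Tr}(AU+BU^{-1})}=\lim_{T\to\infty}\int D(Z,\tilde Z)\,\eta(T-t)\,f,\qquad f=e^{-Nt+{\rm Tr}M+{\rm Tr}\tilde M}.\tag{3}$$

This is the form proved in the Appendix.

### B. Geometric Meaning of the Cutoff

The matrices $Z,\tilde Z$ are local coordinates on Efetov's space $G/H$, where $G={\rm Gl}(n|n)$ and $H={\rm Gl}(n_+|n_+)\times{\rm Gl}(n_-|n_-)$. The underlying integration manifold is $M_{\rm B}\times M_{\rm F}$. Its first factor is the ball $b^\dagger b<1$, and its second is a Grassmannian, of which $z$ covers a dense cell. The generators of $G$ act by

$$\delta Z=\tilde X+\epsilon_+Z-Z\epsilon_--ZXZ,\qquad \delta\tilde Z=X+\epsilon_-\tilde Z-\tilde Z\epsilon_+-\tilde Z\tilde X\tilde Z,\tag{4}$$

with constant supermatrices $X,\tilde X,\epsilon_\pm$. Since [2] specifies its integral by invariance, two consequences of the Appendix are worth recording.

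First, *invariance allows no other value.* Take any linear integral that is defined on the Taylor coefficients of $f$ with respect to the sources, annihilates their variations (4), and gives $e^{-Nt}$ mass one. The computation of the Appendix applies to it with $\eta\equiv1$. It yields $F_0=1$ and $\Delta F_k=VF_{k-1}$, and hence the value (2), order by order in the sources.

Second, *the improper integral does annihilate the variations of $f$.* By (A1) and (A6), together with their mirror images under $Z\leftrightarrow\tilde Z$,

$$\int D(Z,\tilde Z)\,\eta(T-t)\,\delta f=\partial_T\int D(Z,\tilde Z)\,\eta(T-t)\left({\rm STr}\,XZ+{\rm STr}\,\tilde X\tilde Z\right)f.\tag{5}$$

To see that this tends to zero, write ${\rm Tr}\tilde M={\rm STr}\,Y\tilde Z$ with $Y=\psi_+\bar\psi_-$. The derivation of the recursion (A9) works for an arbitrary supermatrix $Y$, with $V={\rm Tr}\,g\bar\psi_+Y\psi_-$. The derivatives $\partial_TF_k$ obey the same recursion, starting from $\eta'(T)$, which is bounded and vanishes for $T\ge0$. The argument following (A9) therefore gives $\partial_TF(1,T)\to0$.

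Now take $Y=\psi_+\bar\psi_-+\zeta\tilde X$, where $\zeta$ is a product of two new Grassmann generators. The coefficient of $\zeta$ in $\partial_TF(1,T)$ is the $\tilde X$ term of (5). The $X$ term is handled by exchanging $+\leftrightarrow-$ and $Z\leftrightarrow\tilde Z$. (q.e.d.)

### C. Stable Range

*For $N\ge n$ the cutoff may be omitted. The right-hand side of (2) then equals the Berezin integral of $f$ over $M_{\rm B}\times M_{\rm F}$, computed in the standard charts of the Grassmannian. It also equals the plain flat integral of $f$, with $z$ integrated last.*

To prove this we check that $f$ is regular in every chart and then apply dominated convergence.

A chart is obtained by selecting $j\ge0$ fermionic rows and $j$ fermionic columns of $Z$. With the selected block $u$ listed first, put

$$Z=\begin{pmatrix}u&x\\y&w\end{pmatrix},\qquad Z'=\begin{pmatrix}u'&x'\\y'&w'\end{pmatrix}=\begin{pmatrix}u^{-1}&-u^{-1}x\\yu^{-1}&w-yu^{-1}x\end{pmatrix}.$$

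Define $\tilde Z'$ in the same way from the block $-u^\dagger$ of $\tilde Z$. The primed variables have a domain of the same form as before. The matrices $z'$ depend on $z$ alone and are the standard charts covering $M_{\rm F}$. The measure remains flat, because a map $dZ\mapsto L\,dZ\,R$ has Berezinian one when bosons and fermions are equal in number.

If $\gamma$ is the permutation that exchanges the selected $+$ and $-$ flavors, then

$$\gamma\begin{pmatrix}1&Z\\\tilde Z&1\end{pmatrix}=\begin{pmatrix}1&Z'\\\tilde Z'&1\end{pmatrix}\begin{pmatrix}h_+&0\\0&h_-\end{pmatrix},\qquad h_-=\begin{pmatrix}u&x\\0&1\end{pmatrix},$$

with $h_+$ formed likewise from $\tilde Z$. Taking superdeterminants gives $e^{-t}=|{\rm Det}\,u'|^2e^{-t'}$, where $t'=t(Z',\tilde Z')$.

For one color, split the sources into the selected components $\bar\chi,\chi$ and the rest $\bar\phi,\phi$. Then

$$\bar\psi_+Z\psi_-=(\bar\chi+\bar\phi y')\,u\,(\chi-x'\phi)+\bar\phi w'\phi .$$

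The vectors in parentheses are odd, so the exponential of the first term is a linear combination of minors of $u$, with coefficients polynomial in $x',y'$. By Jacobi's identity, ${\rm Det}\,u'$ times a minor of $u$ is, up to sign, a minor of $u'$. The same holds for $\tilde Z$. The weight $e^{-Nt}$ supplies one factor $|{\rm Det}\,u'|^2$ for each color, and therefore

$$f=e^{-Nt'}\Phi,\qquad \Phi\ \text{an entire function of}\ Z',\tilde Z'.\tag{6}$$

Next, sort the rows and columns of $\left(\begin{smallmatrix}1&Z'\\\tilde Z'&1\end{smallmatrix}\right)$ by parity. The diagonal blocks are

$$W_{\rm B}=\begin{pmatrix}1&b'\\b'^\dagger&1\end{pmatrix},\qquad W_{\rm F}=\begin{pmatrix}1&z'\\-z'^\dagger&1\end{pmatrix},$$

which satisfy $0<W_{\rm B}<2$, $\|W_{\rm F}^{-1}\|\le1$ and ${\rm Det}\,W_{\rm F}\ge1$. If $\xi,\tilde\xi$ are the odd $n\times n$ blocks, then

$$e^{-t'}=\frac{{\rm Det}\,W_{\rm B}}{{\rm Det}\,W_{\rm F}}\,e^{-\nu},\qquad \nu=-\ln{\rm Det}\left(1-W_{\rm B}^{-1}\xi W_{\rm F}^{-1}\tilde\xi\right).$$

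In these coordinates $\nu$ is the nilpotent part of both $t'$ and $t$.

Pass to an orthonormal eigenbasis of $W_{\rm B}$. Each inverse eigenvalue $\lambda_i^{-1}$ is accompanied by an entry from the $i$-th row of $\xi$. That row has only $n$ odd entries, so $\lambda_i^{-1}$ occurs at most to the $n$-th power in any power of $\nu$. The Grassmann coefficients of $\eta(T-t)e^{-Nt'}$ are thus bounded by ${\rm const}\times({\rm Det}\,W_{\rm B})^{N-n}$, uniformly in $T$.

Let $\rho_\kappa$ be a smooth partition of unity on $M_{\rm F}$ subordinate to the charts. At finite $T$ we may transform $\rho_\kappa\eta(T-t)f$ to chart $\kappa$, by Berezin's theorem [10] that the change-of-variables formula holds for compactly supported integrands. For $N\ge n$, Eq. (6) and the bound just obtained allow dominated convergence:

$$\lim_{T\to\infty}\int D(Z,\tilde Z)\,\eta(T-t)f=\sum_\kappa\int D(Z',\tilde Z')\,\rho_\kappa f.\tag{7}$$

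This is the first assertion. For the second, insert a smooth compactly supported factor $\rho(z)$. The limit can now be taken in the original chart as well, which gives $\int D(Z,\tilde Z)\rho f=\sum_\kappa\int D(Z',\tilde Z')\rho\rho_\kappa f$ for every such $\rho$. Hence integrating $f$ over all variables but $z$ produces an integrable function of $z$, whose integral is (7). (q.e.d.)

The failure for $N=n_+=n_-=1$ found in [4] is easy to see here. Up to sign, the top Grassmann coefficient of ${\rm SDet}(1-\tilde ZZ)$ is then $(1-|z|^2)/(1+|z|^2)^3$. Its integral over the plane is zero, so the plain flat integral cannot even be normalized.

## III. Summary and Outlook

Both sides of the color-flavor transformation are governed by the Laplacian of U(N). The color integral solves a stationary equation. The flavor integral solves the associated relaxation equation, in which the position of the cutoff plays the part of time. Positivity of the Laplacian makes the second solution converge to the first. This proves the transformation for all N as an improper integral, and for $N\ge n_++n_-$ as an ordinary one.

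Only the unitary group was treated, and the orthogonal and symplectic versions [2,4] remain to be examined by this method. In applications with small N the sources are subsequently integrated over. Exchanging that integration with the limit $T\to\infty$ is a separate question, which is not addressed here.

## Appendix

We prove the Theorem in the form (3).

**Partial integration.** Let $\delta$ be one of the vector fields (4), with $b,b^\dagger$ and $z,z^\dagger$ differentiated as independent variables. Its Jacobian matrix is a sum of left and right multiplications by supermatrices $L$. Each of these has supertrace $(n_\pm-n_\pm)\,{\rm STr}L=0$. Thus $\delta$ is divergence-free, and

$$\int D(Z,\tilde Z)\,\delta h=0\qquad\text{for smooth $h$ of compact support.}\tag{A1}$$

**Normalization.** We claim that there is a constant $c\ne0$ such that

$$\int D(Z,\tilde Z)\,\varphi(t)=c\,\varphi(0)\tag{A2}$$

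for every smooth $\varphi$ that vanishes at large argument.

Consider the supermatrix $K=\int D(Z,\tilde Z)\varphi(t)\ln(1-\tilde ZZ)$. Applying (A1) with $\delta Z=-Z\epsilon$, $\delta\tilde Z=\epsilon\tilde Z$ gives $[\epsilon,K]=0$ for all supermatrices $\epsilon$. So $K$ is a multiple of the identity, and ${\rm STr}K=0$. In other words, $t\varphi(t)$ has integral zero. Every admissible function vanishing at the origin is of this form, which proves (A2) for some $c$.

To find $c$, apply (A2) to $\varphi(\sigma t)$ with $\sigma\ge1$, and rescale all variables by $\sigma^{-1/2}$. The Berezinian is one. The supports stay bounded, since the rescaled $\sigma t_0$ is at least ${\rm Tr}\,b^\dagger b+\ln(1+{\rm Tr}\,z^\dagger z)$. Letting $\sigma\to\infty$ gives

$$c\,\varphi(0)=\int D(Z,\tilde Z)\,\varphi({\rm STr}\,\tilde ZZ).$$

With $m=2n_+n_-$, the argument of $\varphi$ is the squared length $r$ of $(b,z)\in\mathbb C^m$ plus a sum of $m$ Grassmann pairs. Up to a nonzero constant the integral is $\int_0^\infty r^{m-1}\varphi^{(m)}(r)\,dr=(-1)^m(m-1)!\,\varphi(0)$. Hence $c\ne0$.

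We normalize to $c=1$. Then $\int D\mu_{N,T}=\eta(T)$, which is the first statement of the Theorem.

**The Laplacian.** Replace $\bar\psi_+$ by $g\bar\psi_+$ with $g\in{\rm U}(N)$, so that $A\to gA$ and $M\to gM$. The two integrals in (3) become

$$C(g)=\int dU\,e^{{\rm Tr}(gAU+BU^{-1})},\qquad F(g,T)=\int D\mu_{N,T}\,e^{{\rm Tr}\,gM+{\rm Tr}\tilde M}.$$

Let $\nabla_{ij}$ be the complexified left-invariant vector fields on U(N), defined by $\nabla_{ij}g=ge_{ij}$ with $e_{ij}$ the matrix units. In $L^2({\rm U}(N))$ one has $\nabla_{ij}^\dagger=\nabla_{ji}$. Put $\Delta=\sum_{ij}\nabla_{ij}\nabla_{ji}$ and $E=\sum_i\nabla_{ii}$. For a matrix $J$ with commuting entries, $\nabla_{ji}e^{{\rm Tr}\,gJ}=(Jg)^{ij}e^{{\rm Tr}\,gJ}$, and therefore

$$E\,e^{{\rm Tr}\,gJ}=({\rm Tr}\,gJ)\,e^{{\rm Tr}\,gJ},\qquad \Delta\,e^{{\rm Tr}\,gJ}=\left(N\,{\rm Tr}\,gJ+{\rm Tr}\,gJgJ\right)e^{{\rm Tr}\,gJ}.\tag{A3}$$

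The operator $\Delta$ is self-adjoint on the finite-dimensional space $\mathcal P_k\subset L^2({\rm U}(N))$ of homogeneous polynomials of degree $k$ in the entries of $g$. On that space $E=k$, and the Cauchy-Schwarz inequality gives

$$\langle p,\Delta p\rangle=\sum_{ij}\|\nabla_{ij}p\|^2\ \ge\ \sum_i\|\nabla_{ii}p\|^2\ \ge\ \frac{k^2}{N}\|p\|^2.\tag{A4}$$

**The color side.** Let $\nabla_{ij}$ act for the moment on $U$, so that $\nabla_{ij}U^{-1}=-e_{ij}U^{-1}$. By invariance of the Haar measure,

$$\begin{aligned}0&=\sum_{ij}\int dU\,\nabla_{ij}\left[(AU)^{ij}e^{{\rm Tr}(AU+BU^{-1})}\right]\\&=\int dU\left(N\,{\rm Tr}AU+{\rm Tr}AUAU-{\rm Tr}AB\right)e^{{\rm Tr}(AU+BU^{-1})}.\end{aligned}$$

Substituting $gA$ for $A$ and using (A3), we obtain

$$\Delta C=VC,\qquad V(g)={\rm Tr}\,gAB.\tag{A5}$$

**The flavor side.** Take $\delta Z=-ZXZ$ and $\delta\tilde Z=X$. Then

$$\delta(1-\tilde ZZ)=-(1-\tilde ZZ)XZ,\qquad\text{so}\qquad\delta t={\rm STr}\,XZ.\tag{A6}$$

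The decisive step is to build the generator from the sources: $X=\psi_-\bar\psi_+$. Every variation then becomes a color trace,

$$\delta t={\rm Tr}M,\qquad\delta\,{\rm Tr}M=-{\rm Tr}M^2,\qquad\delta\,{\rm Tr}\tilde M={\rm Tr}AB.$$

Equation (A1) for $h=\eta(T-t)f$ reads

$$0=\int D(Z,\tilde Z)\,f\,\left({\rm Tr}AB-N\,{\rm Tr}M-{\rm Tr}M^2-({\rm Tr}M)\,\partial_T\right)\eta(T-t).$$

Substituting $g\bar\psi_+$ for $\bar\psi_+$ and using (A3) again, we obtain

$$(\Delta+E\,\partial_T)F=VF.\tag{A7}$$

**Comparison.** Expand the exponentials to write $C=\sum_kC_k$ and $F=\sum_kF_k$, with $C_k,F_k$ of degree $k$ in $g$. The phase rotations $U\to e^{i\alpha}U$ and $(Z,\tilde Z)\to(e^{i\alpha}Z,e^{-i\alpha}\tilde Z)$ show that all positive powers of ${\rm Tr}BU^{-1}$ and of ${\rm Tr}\tilde M$ integrate to zero. Thus $C_0=1$ and $F_0=\eta(T)$. For $k\ge1$, Eqs. (A5) and (A7) say

$$\Delta C_k=VC_{k-1},\qquad(\Delta+k\,\partial_T)F_k=VF_{k-1}.\tag{A8}$$

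Without a cutoff the proof would end here, since $\Delta$ is invertible on $\mathcal P_k$ by (A4). With the cutoff, we use $F_k=0$ for $T\le-1$ and integrate the $\tau$-derivative of $e^{-\tau\Delta}F_k(T-k\tau)$ to get

$$F_k(T)=\int_0^\infty d\tau\ e^{-\tau\Delta}\,VF_{k-1}(T-k\tau).\tag{A9}$$

Let the norm of a Grassmann-valued function be the sum of the $L^2$ norms of its coefficients, and let $v<\infty$ be the norm of multiplication by $V$. By (A4), $\|e^{-\tau\Delta}\|\le e^{-\tau k^2/N}$ on $\mathcal P_k$. Induction on $k$, with dominated convergence in (A9), now gives

$$\sup_T\|F_k(T)\|\le\frac{(Nv)^k}{k!^2},\qquad\lim_{T\to\infty}F_k(T)=\Delta^{-1}VC_{k-1}=C_k.$$

It remains to sum over $k$ at $g=1$. If $p_\alpha$ is an orthonormal basis of the translation-invariant space $\mathcal P_k$, then $\sum_\alpha|p_\alpha(g)|^2$ is constant and equals $\dim\mathcal P_k\le N^{2k}$. Hence $|p(1)|\le N^k\|p\|$ on $\mathcal P_k$. The series $\sum_kF_k(1,T)$ is therefore dominated by $\sum_k(N^2v)^k/k!^2$, uniformly in $T$, and

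$$\lim_{T\to\infty}F(1,T)=C(1).$$

This is Eq. (3). (q.e.d.)
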